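# Polylogarithmically Many Precomputed Paths Suffice for Uniform Network Design with (Dis)economies of Scale

Claude

*Autonomous unpublished manuscript*

***Abstract*—In uniform network design with (dis)economies of scale, demands are routed unsplittably in an undirected network, and a link $e$ with load $x>0$ costs $c_e(\sigma+x^\alpha)$. Andrews, Antonakopoulos and Zhang showed that tree embeddings, which fix the routes before the traffic is known, lose a polynomial factor on this problem. We ask whether a short *menu* of routes per demand can be fixed instead, leaving only the choice among them to depend on the traffic.**

**We show that it can. Fix $\alpha>1$, and let $N$ bound the network size, the number of potential demands, and the integer coefficients and bandwidths. In randomized time polynomial in $N$ we construct menus of $O(\log^8N)$ paths. With high probability they contain a polylogarithmic approximation for every traffic matrix and every $\sigma$ simultaneously. The same menus work when the startup cost is replaced by any nondecreasing concave function vanishing at zero. An analogous bicriteria result holds for design with uniform hard capacities. Conversely, a polylogarithmic ratio requires $\Omega(\log N/\log\log N)$ paths, even if $\sigma$ is known and the guarantee is only in expectation.**

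***Index Terms*—approximation algorithms; semi-oblivious routing; energy-efficient networks; diseconomies of scale.**

## I. Introduction

In minimum-cost network design, each traffic demand must be assigned a path, and each link charges a function of the traffic it carries. We study how much of this assignment can be settled before the traffic is known.

Under pure *economies of scale*, all of it can. If the links share a concave cost function up to scaling, routing along a random tree is an $O(\log n)$-approximation in expectation on $n$-node networks [2], [3], and the tree does not depend on the demands. Gupta, Hajiaghayi and Räcke [4] developed this into a theory of oblivious network design. Pure *diseconomies of scale* behave similarly: there is an $O(\log n)$-competitive fractional oblivious routing for the $\ell_\alpha$ norm of the loads [5].

The energy consumption of a link combines the two regimes, since it consists of a startup cost $\sigma$ and a superlinear term $x^\alpha$. Andrews, Antonakopoulos and Zhang [1] gave the first polylogarithmic approximation for this objective. They also showed that the tree approach fails on a bundle of parallel links, where the right number of links to switch on depends on the volume of traffic. Their algorithm accordingly builds its paths from the given demands.

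That example leaves room for a mild remedy. Each demand could keep one candidate path for every rough estimate of the volume. It is not clear that this can work in general, because a long path crosses many regions, each with its own volume. Moreover, startup costs are shared only if unrelated demands have candidates that run over the same links. Our question is whether short lists of candidates nevertheless exist in every network. The question also has a practical side, as installing a few paths offline and shifting traffic among them has been proposed as a way to save energy [6].

### A. Model and Results

The network is a connected undirected multigraph $G=(V,E)$ without self-loops. Each link has an integer coefficient $1\le c_e\le N$, which we also call its length. A set $U$ of *potential demands* is known in advance, and $i\in U$ has terminals $s_i\ne t_i$. For instance, $U$ may consist of all node pairs, and a pair may be listed repeatedly. We assume $|V|,|E|,|U|\le N$ and $N\ge4$. A *traffic matrix* gives each $i\in U$ a bandwidth in $\{0,1,\dots,N\}$, and a *routing* assigns one path to every demand of positive bandwidth.

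A *menu* for $i$ is a set of $s_i$–$t_i$ paths chosen without knowledge of the traffic matrix. A *menu routing* takes each demand's path from its menu. The notation $\tilde O(\cdot)$ hides a factor $(\log N)^{O(1)}$ with absolute constants.

A routing with loads $x_e$ costs $\sum_e c_ef(x_e)$, where

$$f(x)=g(x)+\xi x^\alpha. \tag{1}$$

Here $\alpha>1$ is a constant, $\xi\ge0$, and $g$ is concave and nondecreasing with $g(0)=0$. The function of [1] has $\xi=1$ and $g(x)=\sigma$ for $x>0$.

Our main result (Theorem 11) is a randomized construction of menus of size $O(\log^8N)$ from $G$, $c$, $U$ and $\alpha$ alone. With probability at least $1-1/N$, for all traffic matrices and all $g$ and $\xi$ at once, some menu routing is within a factor $\log^{O(\alpha)}N$ of the unrestricted optimum. In particular, the traffic may be chosen by an adversary who has seen the menus. For the function of [1], a polylogarithmically approximate menu routing can be found in time polynomial in $N$.

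We derive this from a statement that involves no particular cost function (Theorem 9). Any routing of unit demands can be moved onto the menus while preserving, up to polylogarithmic factors, its congestion, the length of each path, and all of its uniform concave costs. This also gives menus for capacitated network design with uniform capacity (Theorem 10). Finally, Theorem 1 shows that the menu size cannot drop below $\Omega(\log N/\log\log N)$ if the ratio is to remain polylogarithmic.

### B. Related Work

Antoniadis et al. [7] improved the ratio of [1] to $O(\log^\alpha k)$ for $k$ demands and gave an online algorithm. Node costs were treated in [8], and online algorithms for non-uniform costs appear in [9]. All of these algorithms compute new paths in response to the demands. We do not improve their ratios. Our contribution is to restrict the paths in advance.

Oblivious integral routing under power costs was studied by Shi et al. [10]. Routing from menus is known as *semi-oblivious routing* [11]. The closest result to ours is due to Zuzic, Haeupler and Roeyskoe [12], who showed that logarithmically many paths suffice for a polylogarithmic approximation of congestion, and polylogarithmically many for congestion plus dilation. They sample the paths of different pairs independently, so these paths are not designed to share links. We know of no published guarantee for polylogarithmic menus under a cost function with both regimes.

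Several of our tools have antecedents. Superterminals and the reduction to parallel capacitated links come from [1]. Routing through random representatives of nested clusters goes back to Räcke [13]. Mixing a congestion price with the length, and serving only well-padded nodes, are ideas from hop-constrained embeddings and routing [14], [15]; see also [4]. The potential in Lemma 5 is related to those behind length-constrained expander decompositions [16], [17]. Lemma 8 adapts the argument of [12], in which half of the requests are served with exponentially small failure probability.

### C. The Hard Example Revisited

We first show that the parallel-link example of [1] rules out very short menus. Let $N=\mu^2$ for an integer $\mu$. Take two nodes joined by $N$ links of length 1, with $N$ potential demands between them, and let $f(x)=\sigma+x^\alpha$ for $x>0$, where $\sigma=\mu^\alpha$.

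**Theorem 1.** *In this instance, suppose that random menus of at most $K$ paths each have the following property: for every 0/1 traffic matrix, the cheapest menu routing costs at most $R$ times the optimum in expectation. Then, for fixed $\alpha>1$,*

$$R=\Omega\Big(\big(N^{1/(4K)}/K\big)^{\min\{1,\alpha-1\}/2}\Big).$$

*In particular, polylogarithmic $R$ requires $K=\Omega(\log N/\log\log N)$.*

*Proof:* Let $\Delta=\lceil\max\{64R,(4^{\alpha+1}R)^{1/(\alpha-1)}\}\rceil$. It suffices to show that $2\Delta^2K\ge N^{1/(4K)}$. This is immediate if $K\Delta>\mu/8$, so assume otherwise.

Fix an integer $k\in[\mu,N]$ and activate a uniformly random set of $k$ demands. The optimum is at most $4\sigma k/\mu$, so the cheapest menu routing has expected cost at most $4R\sigma k/\mu$. Let $n_e$ be the number of menus containing $e$, and let $\nu_e=n_ek/N$. Then $\sum_e\nu_e\le Kk$. Call $e$ *popular* if $\nu_e>\mu\Delta K$ and *rare* if $\nu_e<\mu/\Delta$.

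There are at most $k/(\mu\Delta)$ popular links. If they carry a fraction $\theta$ of the active demands, then by convexity the cost is at least $\theta^\alpha\Delta^{\alpha-1}\sigma k/\mu$. Hence $\mathbb E\,\theta^\alpha\le4^{-\alpha}$, and $\mathbb E\,\theta\le1/4$.

Given the menus, the number $A_e$ of active demands that list $e$ is hypergeometric, with mean $\nu_e$ and variance at most $\nu_e$. For a rare link,

$$A_e\le 2\mu/\Delta+(A_e-\nu_e)^2\Delta/\mu .$$

At most $4Rk/\mu$ links are used in expectation. The rare links therefore carry at most $8Rk/\Delta+Kk\Delta/\mu\le k/4$ demands in expectation.

The active set is uniform and independent of the menus. So, in expectation, at least half of all menus contain a link that is neither popular nor rare, meaning that

$$N\mu/(k\Delta)\le n_e\le N\mu\Delta K/k .$$

For $k=\mu(2\Delta^2K)^j$, $j=0,1,\dots$, these ranges are disjoint, and at least $\log\mu/\log(2\Delta^2K)$ such values of $k$ are at most $N$. Thus $K\ge\log N/(4\log(2\Delta^2K))$. ■

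## II. Overview

Suppose that some routing of unit demands puts at most $q$ paths on each link. We imitate it using only precomputed pieces, and we handle demands of similar path length together.

As in [1], we first gather the terminals into groups of at most $q$. The groups are dyadic intervals in the traversal order of a universal Steiner tree. Consequently, each terminal has only logarithmically many possible superterminals in that tree.

The main difficulty is to connect the superterminals. A group may exchange traffic with $q$ other groups, but it can pay for only a few outgoing paths. In [1] this is resolved by building expanders on well-linked sets that depend on the traffic. We instead precompute a few hierarchies of clusters and give each cluster a distribution of *hubs*. A single assignment of link prices ensures that sending each demand through a random hub of its lowest common cluster preserves both length and congestion. Since a superterminal lies in few clusters, it needs few outgoing paths.

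Each cluster then receives virtual hypercubes on random hubs, of every possible dimension. When the traffic arrives, the cluster switches on one hypercube with about one hub per $q$ demands. A path is thus specified by a length class, two groups and a dimension. No separate estimate of volume is needed for the regions it crosses. Keeping logarithmically many samples of every random piece makes the construction work for all traffic matrices at once.

## III. The algorithm

Inequalities between vectors are coordinatewise, and a scalar stands for the constant vector. A walk can be shortened to a path without increasing any load, so we allow walks in the menus. "Efficiently" means in time polynomial in $N$.

Until Section III-D, all active demands have unit bandwidth. For a load vector $x$ and $t\ge1$, let

$$B_t(x)=\sum_e c_e\min\{t,x_e\}.$$

This function is monotone and subadditive in $x$, and $B_1(x)$ is the total length of the links in use.

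### A. Preprocessing

We use two known constructions, stated for graphs with at most $N$ nodes.

**Theorem 2** ([18])**.** *For any $\ell>0$, one can efficiently find node sets $C$ such that every ball of radius $\ell$ lies in one of them, every node lies in $O(\log N)$ of them, and each induced graph $G[C]$ has radius $O(\ell\log N)$ around some center.*

**Theorem 3** ([19])**.** *Given a connected graph with edge lengths and a root, one can efficiently find, with high probability, a spanning tree with the following property. For every node set, the subtree joining it to the root is at most $O(\log^7N)$ times as long as the shortest tree in the graph that does so.*

Adding dummy leaves makes the failure probability in Theorem 3 any desired inverse polynomial in $N$.

*a) Length classes:* The construction is carried out separately for each power of two $\ell$ with $1\le\ell<2N^2$. Fix $\ell$ and apply Theorem 2. Assign each potential demand $i$ with $\operatorname{dist}(s_i,t_i)\le\ell$ to a set $C(i)$ that contains the ball of radius $\ell$ around $s_i$.

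*b) Aggregation trees:* Apply Theorem 3 to each $G[C]$, rooted at its center. Taking singletons in that theorem shows that the trees have depth $\tilde O(\ell)$, measured in length. Let $h=\tilde O(\ell)$ be $\ell$ plus twice the largest depth.

*c) Superterminals:* Each demand has two *ends*, located at its terminals. List the ends of the potential demands assigned to $C$ according to a preorder traversal of its tree. Halve the list recursively down to single ends, and call the resulting intervals *blocks*. Each end lies in $O(\log N)$ blocks. The *head* of a block is the lowest common ancestor of its ends in the aggregation tree. Heads serve as superterminals.

**Lemma 4.** *Let $D$ be a set of $k$ demands with paths $P_i$ of length in $(\ell/2,\ell]$ and load $x\le q$, where $q$ is a positive integer. One can efficiently choose disjoint blocks, called groups, that cover the ends of $D$ and contain at most $q$ of those ends each. If every end of $D$ climbs its tree to the head of its group, then:*

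1. *the load $y$ of the climbs satisfies $y\le\tilde O(q)$, and $B_t(y)\le\tilde O(B_t(x))$ for all $t\ge1$;*
2. *calling a demand far if its two heads differ, only $\tilde O(k/q)$ groups contain an end of a far demand; and*
3. *the two heads of each far demand can be joined by a path of length at most $h$, with total load $\tilde O(q)$.*

*Proof:* Take the maximal blocks that contain between 1 and $q$ ends of $D$.

The ends below a tree link form an interval of the list. A climb crosses the link only if its group meets both this interval and its complement, which at most two groups do. Each link lies in $O(\log N)$ trees, so $y\le O(q\log N)$.

Let $R_i$ be the union of the tree paths from $s_i$ and $t_i$ to the root, and note that $P_i$ lies in $G[C(i)]$. Consider any subset of $D$ assigned to one set $C$. Each component of the union of its paths $P_i$ has length more than $\ell/2$ and can be joined to the root at cost $O(\ell\log N)$. Applying Theorem 3 and summing over $C$ gives

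$$c\Big(\bigcup_{i\in D'}R_i\Big)\le\tilde O(1)\cdot c\Big(\bigcup_{i\in D'}P_i\Big)\qquad\text{for every }D'\subseteq D .$$

Include each demand in $D'$ independently with probability $1/t$. A link that lies in $z$ of the sets is then covered with probability $1-(1-1/t)^z=\Theta(\min\{t,z\}/t)$. Since $y_e$ is at most twice the number of sets $R_i$ containing $e$, taking expectations proves 1).

Suppose that $k_C$ demands of $D$ are assigned to $C$. If $2k_C\le q$, there is at most one group in $C$, so none of these demands is far. Otherwise each group is a half of a block containing more than $q$ ends of $D$. There are at most $2k_C/q$ such blocks at each depth of the halving. This proves 2).

For 3), concatenate $P_i$ with the two climbs of $i$ and shorten the walk to a path. ■

### B. Building the menus

*a) Step 1:* We begin by assigning a price $\rho_e\ge1$ to each link. Let $J=\lceil\log_2(4N)\rceil$, and let $T$ be a sufficiently large constant times $J\log N$. For $0\le j\le J$, define link lengths and node weights by

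$$\lambda_j(e)=\frac{\rho_e}{2^j}+\frac{c_e}{h},\qquad a_j(v)=\sum_{e\ni v}\min\Big\{1,\frac{\rho_e}{2^j}\Big\}.$$

Let $d_j$ be the shortest-path metric of $\lambda_j$, and put

$$Z_j(v)=\sum_{w\in V}\exp(-d_j(v,w)/T),\qquad p_j(v,w)=\frac{\exp(-d_j(v,w)/T)}{Z_j(v)} .$$

Note that $1\le Z_j(v)\le N$. We want prices under which every node can spread its weight according to $p_j$, at all scales together, with low congestion.

**Lemma 5.** *One can efficiently find prices $\rho\ge1$ with $\sum_e\rho_e\le2^J$, and for all $1\le j\le J$ and $v,w\in V$ a random $v$–$w$ path $\Pi_j(v,w)$ of $\lambda_j$-length at most $4d_j(v,w)$, such that for every link $e$*

$$\sum_{j=1}^J\sum_{v,w}a_j(v)\,p_j(v,w)\Pr[e\in\Pi_j(v,w)]\le\tilde O(1). \tag{2}$$

*Proof:* Let $\kappa=4TJ\ln N$. For fixed weights $b_j(v)\ge0$, define

$$\Psi_b(\rho)=-T\sum_{j=1}^J2^j\sum_vb_j(v)\ln Z_j(v),\qquad \Phi(\rho)=\sum_e\Big(\rho_e+\frac{\rho_e^2}{N}\Big).$$

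Each distance is a minimum of affine functions of $\rho$, and $\Psi_b$ is a smooth, concave, nondecreasing function of the distances. So $\Psi_b$ is concave. By the chain rule, each of its supergradients has coordinates

$$\sum_{j,v,w}b_j(v)\,p_j(v,w)\Pr[e\in\Pi_j(v,w)] \tag{3}$$

for some distributions $\Pi_j(v,w)$ over $\lambda_j$-shortest paths.

Start with $\rho^0=1$. In round $s$, set $b=a(\rho^{s-1})$ and let $\rho^s$ maximize $\Psi_b-\kappa\Phi$ subject to $\rho\ge\rho^{s-1}$. Stop if $a(\rho^s)\le2b$. The weights never decrease and lie in $[2^{-J},N]$, and each round but the last doubles one of them. There are thus $O(N\log^2N)$ rounds.

Use superscripts for values at $\rho^s$. Comparing $\rho^s$ with the feasible point $\rho^{s-1}$ gives

$$\kappa(\Phi^s-\Phi^{s-1})\le T\sum_j2^j\sum_va_j^{s-1}(v)\big(\ln Z_j^{s-1}(v)-\ln Z_j^s(v)\big).$$

The differences of logarithms are nonnegative. When we sum over the first $s$ rounds, we may therefore replace all weights by $a^s$ and telescope. Since $2^j\sum_va_j^s(v)\le2\Phi^s$, we obtain

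$$\kappa(\Phi^s-\Phi^0)\le2TJ\ln N\cdot\Phi^s=\kappa\Phi^s/2 .$$

Hence $\Phi^s\le2\Phi^0\le2N+2<4N$. This bounds the total price. It also shows that each partial derivative of $\Phi$ at $\rho^s$ is at most 9.

By optimality in the last round, some supergradient (3) is at most $\kappa\nabla\Phi\le9\kappa$. As $a\le2b$ in that round, (2) holds with bound $18\kappa$.

Exact maximization is unnecessary. The objective is $(2\kappa/N)$-strongly concave and polynomially Lipschitz on $[1,4N]^E$, so the ellipsoid method finds a feasible point within any inverse-polynomial distance of the maximizer. With enough precision the bound $4N$ survives, and the final $\lambda_j$ and $p_j$ are within a factor $1.1$ of their values at the last round's exact maximizer. There are then unit $v$–$w$ flows of $\lambda_j$-cost at most $2d_j(v,w)$ that satisfy (2) with bound $40\kappa$, and linear programming finds such flows. Decompose them into paths, discard the paths longer than $4d_j(v,w)$, and rescale by a factor of at most 2. ■

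*b) Step 2:* Next we cluster the nodes in the metrics $d_j$.

**Theorem 6** ([20]; see also [3])**.** *For any metric on at most $N$ points and any $T>0$, one can efficiently sample a partition into parts of diameter at most $T$ such that each ball of radius $r$ is split with probability $O(r\log N/T)$.*

Sample such a partition for each of $d_1,\dots,d_J$. The *level-$j$ clusters* are the parts of the common refinement of partitions $j,\dots,J$, and the level-0 clusters are the single nodes. We call the resulting forest of clusters a *hierarchy*. Clusters at different levels count as distinct.

A node is *padded* if, for every $j\ge1$, its $d_j$-ball of radius 2 is not split by partition $j$. The metrics decrease with $j$, so this ball then lies in the node's level-$j$ cluster. By the choice of $T$, each node is padded with probability at least $3/4$. We sample $O(\log N)$ hierarchies, so that with high probability every two nodes are both padded in one of them.

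Fix a hierarchy. For a level-$j$ cluster $S$, let $a(S)=\sum_{v\in S}a_j(v)$, and let $\pi_S$ be the distribution $a_j(v)/a(S)$ on $S$. If $j\ge1$, also pick any $z\in S$ and define the *hub distribution* $\theta_S$ as $p_j(z,\cdot)$ conditioned on $d_j(z,\cdot)\le T\ln(2N)$. The conditioning removes mass at most $1/2$, and $d_j(z,v)\le T$ for $v\in S$. Therefore

$$\theta_S(w)\le2p_j(z,w)\le2\exp(2)\,p_j(v,w)\qquad\text{for all }v\in S. \tag{4}$$

For $v\in S$ and $w$ in the support of $\theta_S$, the path $\Pi_j(v,w)$ has $c$-length at most $4hT(1+\ln(2N))=\tilde O(h)$. These are the only paths $\Pi_j$ that we use.

For a level-$j$ cluster $S$, we need three expected incidence vectors in $[0,1]^E$:

- $\psi_S(w)$ is that of $\Pi_j(v,w)$ for $v\sim\pi_S$;
- $\varphi_S$ is the average of $\psi_S(w)$ over $w\sim\theta_S$;
- $\varphi_S^\uparrow$ is that of $\Pi_{j+1}(v,w)$ for independent $v\sim\pi_S$ and $w\sim\theta_{S'}$, where $S'$ is the parent of $S$.

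We set $\varphi_S=0$ at level 0 and $\varphi^\uparrow_S=0$ at level $J$.

**Lemma 7.** *Consider a multiset of pairs of distinct padded nodes, joined by paths of length at most $h$ with load at most $q'$. Each pair lies in a common cluster. Say that a pair visits $S$ if $S$ contains one of its nodes and is at a level no higher than its lowest common cluster. If $y_S$ pairs visit $S$, then*

$$\sum_Sy_S(\varphi_S+\varphi_S^\uparrow)\le\tilde O(q').$$

*Proof:* Each of the paths has $\lambda_J$-length at most 2, so its endpoints share a level-$J$ cluster.

Suppose that a pair with path $Q$ visits a level-$j$ cluster $S$, and let $u$ be a node of the pair in $S$. We claim that

$$\sum_{e\in Q,\ e\text{ touches }S}\min\{1,\rho_e/2^j\}\ge1/2 .$$

For $j\le1$, the link of $Q$ at $u$ suffices. For $j\ge2$, the other node of the pair is outside the level-$(j-1)$ cluster of $u$. So $Q$ leaves the $d_{j-1}$-ball of radius 2 around $u$, and this ball lies in $S$. Follow $Q$ from $u$ to its first node outside the ball. All links of this prefix touch $S$. Its $\lambda_{j-1}$-length exceeds 2, and the terms $c_e/h$ contribute at most 1. Its total price therefore exceeds $2^{j-1}$, which proves the claim.

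Summing the claim over the pairs gives $y_S\le2q'a(S)$. Since $a_{j-1}\le2a_j$, inequality (4) shows that each coordinate of $\sum_Sa(S)(\varphi_S+\varphi_S^\uparrow)$ is at most $6\exp(2)$ times the left side of (2). ■

*c) Step 3:* The next lemma lets us replace a distribution by a few samples from it, even when the traffic is chosen after the samples are known.

**Lemma 8.** *Let $X_1,\dots,X_M$ be nonnegative random vectors with at most $M$ coordinates and means $\bar X_i$, where $M\ge2$. Suppose that $\Pr[X_i\le\Lambda(1+\bar X_i)]\ge3/4$ for all $i$, where $\Lambda\ge1$. Draw $K=\lceil4\log_2(2M)\rceil$ samples of each vector, all independently. With probability at least $1-1/M$, the following holds for all $q>0$ and all weights $n_i\in[0,q]$. One can efficiently choose a sample $\hat X_i$ of each vector so that*

$$\sum_in_i\hat X_i\le O(\Lambda\log^2M)\Big(q+\sum_in_i\bar X_i\Big).$$

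*Proof:* First consider unit weights on a fixed index set $I$. Put $\bar X=\sum_{i\in I}\bar X_i$, and let $\eta_e=1/(16\Lambda(1+\bar X_e))$ for each coordinate $e$. Process $I$ in increasing order, maintaining the sum $Y$ of the accepted samples and the values $\omega_e=\exp(\eta_eY_e)$. For index $i$, accept the first sample $X$ that satisfies

$$X\le\Lambda(1+\bar X_i)\qquad\text{and}\qquad\sum_e\omega_e\eta_eX_e\le4\sum_e\omega_e\eta_e\bar X_{i,e}.$$

If there is none, postpone $i$.

An accepted sample has $\eta_eX_e\le1$, so it increases $\sum_e\omega_e$ by at most $8\sum_e\omega_e\eta_e\bar X_{i,e}$. In terms of the final values $\omega^*$, the total increase is at most $8\sum_e\omega_e^*\eta_e\bar X_e\le\frac12\sum_e\omega_e^*$. Hence $\sum_e\omega^*_e\le2M$, and $Y\le16\Lambda\ln(2M)(1+\bar X)$.

Given the past, each sample passes both tests with probability at least $1/2$, by the hypothesis and Markov's inequality. So $i$ is postponed with conditional probability at most $2^{-K}$. More than half of $I$ is thus postponed with probability at most $2^{|I|}2^{-K|I|/2}$. A union bound over all nonempty $I$ gives failure probability at most $\sum_{s\ge1}(2M)^{-s}\le1/M$.

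Outside this event, we can repeat the procedure on the postponed set and finish any $I$ in $O(\log M)$ passes. The chosen samples sum to at most $O(\Lambda\log^2M)(1+\bar X)$. For general weights, apply this to each set $\{i:q2^{-s-1}<n_i\le q2^{-s}\}$, multiply by $q2^{-s}$, and sum over $s\ge0$. ■

*d) Step 4:* For each hierarchy we now sample three kinds of objects, in the order listed. Each kind is one application of Lemma 8, conditional on the earlier samples. The numbers of vectors and coordinates are polynomial in $N$. Padding with zero vectors, we take $M$ to be a sufficiently large power of $N$, so $K=O(\log N)$.

**Switches.** For each cluster $S$ of level $j\ge1$ and each $0\le r\le\lceil\log_2N\rceil$, sample $K$ switches of dimension $r$. A switch has a *port* for each $b\in\{0,1\}^r$, located at an independent hub $w_b\sim\theta_S$. For each hypercube edge $bb'$ it has a *cable*, formed by drawing a fresh $v\sim\pi_S$ and joining fresh samples of $\Pi_j(v,w_b)$ and $\Pi_j(v,w_{b'})$. The vector of the switch is

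$$X=\frac1{r+1}\Big(\sum_b\psi_S(w_b)+\sum_{\text{cables}}\text{link traversal counts}\Big).$$

Split the cables by hypercube direction. The expression in parentheses then consists of $r+1$ sums. Each is a sum of independent vectors in $[0,2]^E$ and has mean $2^r\varphi_S$. So $\bar X=2^r\varphi_S$, and Chernoff's bound allows $\Lambda=O(\log N)$.

**Feeders.** For each sampled switch of a level-$j$ cluster $S$, and each block whose head $u$ lies in $S$, sample $K$ feeders. Let $\{u\}=S_0,S_1,\dots,S_j=S$ be the clusters containing $u$. Set $v_0=u$. Independently draw $v_s\sim\pi_{S_s}$ and $w'_s\sim\theta_{S_s}$ for $1\le s\le j$, as well as a uniform port $b$. The feeder is the walk

$$v_0\to w'_1\to v_1\to\dots\to w'_j\to v_j\to w_b .$$

The two legs at $w'_s$ are drawn from $\Pi_s(v_{s-1},w'_s)$ and $\Pi_s(v_s,w'_s)$, and the last leg from $\Pi_j(v_j,w_b)$. The vector of the feeder records its link traversals. It also has a coordinate for each port of each switch, which indicates the port reached. We may take $\Lambda=2J+1$. The mean is $2^{-r}$ on each port of this switch, and on the links it is

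$$\sum_{s=1}^j\big(\varphi^\uparrow_{S_{s-1}}+\varphi_{S_s}\big)+2^{-r}\sum_b\psi_S(w_b). \tag{5}$$

**Crossings.** For each potential demand, sampled switch and pair of its ports, sample $K$ crossings. Following Valiant and Brebner [21], a crossing joins both ports to a common uniformly random port by correcting bits from left to right. Its vector counts the uses of each cable of each switch, so $\Lambda=2$. A cable in direction $s$ can be used from only $2^s$ starting ports, each time with probability $2^{-s}$. Hence, if each port occurs at most $L$ times as an endpoint in a collection of crossings, each cable has expected load at most $L$.

We can now define the menu of demand $i$. Range over the length classes in which $i$ is assigned to a set, and over one block for each of its two ends. If the two heads coincide, list the walk formed by the two climbs.

Otherwise, take the first hierarchy in which both heads are padded. The heads are within distance $h$, so they have a lowest common cluster $S$. List every walk of the form

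$$\text{climb, feeder, crossing, reversed feeder, reversed climb},$$

ranging over the sampled switches of $S$, the feeders of the two blocks to that switch, and the crossings of $i$ between the two ports reached. The number of walks is

$$O(\log N)\cdot O(\log^2N)\cdot O(K\log N)\cdot K^2\cdot K=O(\log^8N).$$

### C. Choosing from the menus

**Theorem 9.** *From $G$, $c$ and $U$, one can efficiently construct random menus of $O(\log^8N)$ paths each such that, with probability at least $1-1/N$, the following holds. Given any $D\subseteq U$ and any routing $(P_i)_{i\in D}$ of unit demands with load $x$, one can efficiently find a menu routing $(P'_i)_{i\in D}$ with load $x'$ such that*

1. $\max_ex'_e\le\tilde O(\max_ex_e)$*;*
2. $c(P'_i)\le\tilde O(c(P_i))$ *for every* $i\in D$*; and*
3. $\sum_ec_eg(x'_e)\le\tilde O(1)\sum_ec_eg(x_e)$ *for every nondecreasing concave* $g$ *with* $g(0)=0$*.*

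*Proof:* With probability at least $1-1/N$, all the random constructions above succeed. This event does not depend on $D$ or its routing.

Let $q=\max_ex_e$. Split $D$ into length classes, and apply Lemma 4 to a class with parameter $\ell$ and $k$ demands. That lemma bounds the load and cost of the climbs, so it remains to connect the heads of the far demands.

Assign each far demand to the first hierarchy in which both of its heads are padded, and fix one hierarchy. Let $k_S$ count its demands whose heads have lowest common cluster $S$. Then $k_S\le y_S$, and Lemmas 4 and 7 give

$$\sum_Sy_S(\varphi_S+\varphi_S^\uparrow)\le\tilde O(q). \tag{6}$$

*Switches.* For each $S$ with $k_S>0$, let $r_S\ge0$ be the least integer with $2^{r_S}\ge k_S/q$, and put $n_S=k_S2^{-r_S}$. Then $n_S\le q$, and $n_S>q/2$ whenever $r_S\ge1$. Apply Lemma 8 with weight $n_S$ on the pair $(S,r_S)$ and weight zero elsewhere. It selects one switch per cluster so that

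$$\sum_Sn_S\hat X_S\le\tilde O\Big(q+\sum_Sk_S\varphi_S\Big)\le\tilde O(q). \tag{7}$$

Only switches with $r_S\ge1$ have cables. Thus (7) shows that the selected cables together traverse each link $\tilde O(1)$ times. There are $\tilde O(k/q)$ selected cables.

*Feeders.* Weight the pair consisting of a group and the selected switch of $S$ by the number of ends in that group that belong to the $k_S$ demands of $S$. These weights are at most $q$. By (5), (6) and (7), the weighted mean on the links is at most

$$2\sum_Sy_S(\varphi_S+\varphi_S^\uparrow)+2\sum_Sn_S\sum_b\psi_S(w_b)\le\tilde O(q).$$

On each port of the switch of $S$, the weighted mean is $2n_S\le2q$. Lemma 8 selects one feeder for each pair, and all the corresponding ends follow it. Each link and each port then receives load $\tilde O(q)$. A group uses at most $J$ feeders, so by Lemma 4 only $\tilde O(k/q)$ feeders are used.

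*Crossings.* Each demand now has two ports. Give weight 1 to its crossing between them. Since the ports have load $\tilde O(q)$, Lemma 8 selects crossings that put load $\tilde O(q)$ on each cable, and hence on each link.

The resulting walks belong to the menus. Each consists of two climbs, two feeders and $O(\log N)$ cables, all of length $\tilde O(\ell)$. This proves 2). Summing the loads over the $O(\log^2N)$ combinations of class and hierarchy proves 1).

For 3), let $z$ be the load due to the feeders and crossings of one class and hierarchy. Its support has length $\tilde O(\ell k/q)$, and $z\le\tilde O(q)$. Also $\ell k\le2\sum_ec_ex_e$ and $x\le q$. Therefore

$$B_t(z)\le\tilde O\Big(\frac{\min\{t,q\}}{q}\sum_ec_ex_e\Big)\le\tilde O(B_t(x)).$$

Adding the climbs and summing over classes and hierarchies gives $B_t(x')\le\tilde O(B_t(x))$ for all $t\ge1$. On $\{0,\dots,N\}$, every $g$ as in 3) is a nonnegative combination of the functions $\min\{t,\cdot\}$ for $t=1,\dots,N$. ■

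### D. Wrapping up

We now return to general bandwidths. Partition the active demands into $O(\log N)$ buckets, each with bandwidths in a range $(\delta/2,\delta]$.

If a routing respects a uniform capacity $Q$, each bucket puts at most $2Q/\delta$ paths on any link. Applying Theorem 9 to each bucket, with $g(x)=\min\{1,x\}$, yields the capacitated result.

**Theorem 10.** *With probability at least $1-1/N$, the menus of Theorem 9 have the following property for all traffic matrices and all uniform capacities $Q$. Any routing that respects $Q$ can be converted efficiently into a menu routing with loads $\tilde O(Q)$, while the total cost $c$ of the links in use grows by a factor $\tilde O(1)$.*

For (dis)economies of scale we use the discretization of [1], which up to scaling does not depend on the startup cost. Form $G^\circ$ by replacing each link $e$ with parallel copies $e_1,\dots,e_N$, where $e_z$ has length $c_e\lceil z^{\alpha-1}\rceil$. Build the menus of Theorem 9 in $G^\circ$, whose size parameter is $N^{O(\alpha)}$, and project them to $G$.

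**Theorem 11.** *Fix $\alpha>1$. From $G$, $c$, $U$ and $\alpha$, one can efficiently construct random menus of $O(\log^8N)$ paths each such that, with probability at least $1-1/N$, the following holds. For every traffic matrix and every function (1) with this $\alpha$, any routing can be converted into a menu routing that costs at most $\log^{O(\alpha)}N$ times as much. The conversion is efficient, given $\xi$ and the values of $g$.*

*Proof:* The function $f$ is nondecreasing and satisfies $f(2x)\le2^\alpha f(x)$ and $f(x_1+\dots+x_s)\le s^{\alpha-1}\sum_if(x_i)$. We may therefore treat each bucket separately and round its bandwidths up to $\delta$, at a loss of $O(\log^\alpha N)$. After rescaling $g$ and $\xi$, the demands have unit bandwidth.

Let $q$ be the largest integer in $[1,N]$ with $\xi q^\alpha\le g(q)$, or 1 if there is none. Define the concave function

$$\hat g(x)=g(x)+\xi q^{\alpha-1}x .$$

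Lift the given routing to $G^\circ$ by putting the first $q$ paths through $e$ on $e_1$, the next $q$ on $e_2$, and so on. We claim that the copies of $e$ then cost $O(c_ef(x_e))$ under $\hat g$.

If $x_e\le q$, then $\hat g(x_e)\le2f(x_e)$. This is clear for $q=1$, and otherwise it follows from $\xi q^{\alpha-1}x_e\le g(q)x_e/q\le g(x_e)$. If $x_e>q$, then $q<N$ and $g(q)\le g(q+1)<\xi(q+1)^\alpha$, so $\hat g(q)=O(\xi q^\alpha)$. The copies in use have total length $O(c_e(x_e/q)^\alpha)$, and thus cost $O(c_e\xi x_e^\alpha)$. This proves the claim.

Theorem 9 now gives a menu routing in $G^\circ$ with loads at most $\gamma q$, where $\gamma$ is polylogarithmic, and with polylogarithmically larger $\hat g$-cost. Let $Y_z$ be its load on $e_z$, and let $Y=\sum_zY_z$. Subadditivity gives $g(Y)\le\sum_zg(Y_z)$, and convexity gives

$$Y^\alpha\le\alpha\sum_zY_z(Y_1+\dots+Y_z)^{\alpha-1}\le\alpha(\gamma q)^{\alpha-1}\sum_zz^{\alpha-1}Y_z .$$

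Hence $f(Y)\le\alpha\gamma^{\alpha-1}\sum_zz^{\alpha-1}\hat g(Y_z)$. Multiplying by $c_e$ and summing over the links completes the proof. ■

Converting an optimal routing shows that the menus always contain a polylogarithmic approximation. For the function $\sigma+x^\alpha$, converting the output of the algorithm of [1] finds one in time polynomial in $N$.

## IV. Conclusion

Under uniform (dis)economies of scale with fixed $\alpha>1$, a polylogarithmic approximation requires $(\log N)^{\Theta(1)}$ precomputed paths per demand in the worst case, and that many suffice. The paths depend neither on the traffic nor on the concave part of the cost function.

Uniformity is used in the choice of a single group size $q$ for the whole network, and our results make no claim about links with different efficient loads. We have not optimized the powers of the logarithm. The exponent of the optimal menu size lies between 1 and 8, and we leave its value open.
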